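# Learning Noise and the Value of Data for General Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Colla Rizzi (2026) shows that a firm with many covariates learns each weight as well as it would from one noisy reading of that weight. I ask whether these readings can replace the dataset in other decisions. They cannot, but they lack only one number: a noisy reading of a weighted sum of the squared weights, which I give in closed form. With it, the readings and the dataset have asymptotically the same value in every decision problem with bounded payoffs and $e^{o(K)}$ actions, where $K$ is the number of covariates. Payoffs may depend on all the weights in any measurable way. The bound on the number of actions is sharp, since the equivalence fails with $e^{\epsilon K}$ actions for every $\epsilon>0$.

JEL Classification: C11, C44, C55, D83.

Keywords: value of data, comparison of experiments, learning noise, ridge regression.

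## 1 Introduction

A search engine that buys a set of records uses it for more than one forecast. It ranks long lists of results, selects groups of users for an offer, and decides whether a whole source of covariates matters enough to renew. What it should pay depends on all these uses. A formula for mean squared error prices only one of them.

Theorem 1 of Colla Rizzi (2026) suggests a general answer. In a Gaussian linear model with $K$ covariates and proportionally many observations, the fraction that the firm learns of each weight is the fraction it would learn from one noisy reading of that weight. The precision of the readings is set by *learning noise*, the solution of a scalar fixed point. The theorem concerns one weight at a time, under quadratic loss. It leaves open what the firm learns about the weights jointly.

This paper determines the value of the dataset in every decision problem with bounded payoffs and subexponentially many actions. The model is unchanged, and the earlier theorem is a special case.

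**One more reading.** The readings of the separate weights do not suffice, because the firm's residuals also tell it how large the weights are in total. One further Gaussian reading, of a particular weighted sum of squared weights, accounts for the entire difference (Theorem 1). The result is uniform over payoffs and requires no smoothness, symmetry or additivity. The firm can compute counterparts of all the readings from a single ridge regression.

**Which decisions need it.** The extra reading is irrelevant to decisions about $o(K)$ individuals. For these, precision ranks datasets of a given scope whatever the payoff (Corollary 2). It matters for questions about many weights at once. In small samples it supplies almost everything that the firm learns about the total effect of its covariates (Proposition 1).

**Where the equivalence ends.** With $e^{\epsilon K}$ actions, the dataset and the readings can differ in value by a constant, however small $\epsilon$ is (Proposition 2). They are therefore not asymptotically equivalent in the unrestricted sense of Blackwell (1953).

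**Related literature.** The reduction of a large linear system to scalar problems goes back to Tse and Hanly (1999) and Guo and Verdú (2005). Reeves and Pfister (2019) and Barbier et al. (2019) prove the resulting formulas for mutual information and mean squared error with non-Gaussian weights. Barbier and Panchenko (2022) and Mordecki et al. (2026) study finite-dimensional marginals. For ridge regression, Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) give finite-sample formulas for the risk, and Han and Xu (2023) describe Lipschitz functions of the estimator. These results concern averages, a few coordinates, or regular functions of one estimator. They do not determine the optimal value for a general measurable payoff. Asymptotic equivalence in Le Cam's sense does (Brown and Low 1996; Meister 2011), but it rests on smoothness conditions that keep the effective number of unknowns far below the sample size. To my knowledge, the equivalent experiment below and its threshold are new.

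Several ingredients are known. The total size of the weights can be estimated even when the weights cannot (Dicker 2014). When the noise variance is known, the correction in Proposition 1 can also be derived from deterministic equivalents for products of two resolvents. Lemma 1 is an argument of Hadar et al. (2019). Step 3 of the main proof is a noisy, and easier, relative of the theorem of Klartag and Regev (2011) that a random subspace samples any large subset of the sphere accurately.

**Roadmap.** Section 2 sets out the model, and Section 3 states the equivalence. Section 4 studies the extra reading, and Section 5 treats large action sets. All proofs are in the Appendix.

## 2 Model

### 2.1 Data-Generating Process

I use the model of Colla Rizzi (2026). Individual $i$ has target variable $y_i=x_i^\top\beta$. The weights are $\beta\sim\mathcal N(0,I_K)$. The covariates $x_{ik}\sim\mathcal N(0,\omega_k/K)$ are independent of each other and of $\beta$. The *signals* $\omega_k\ge0$ are known and average one.

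### 2.2 Datasets

A dataset $D=(N,S,P)$ covers $N$ individuals. It records their target variables, $S$ covariates that will be available at prediction, and $P$ post-prediction covariates that will not. Let $\mathcal C$ be the set of these $S+P$ covariates, dropping any with zero signal. Let $X$ be the $N\times|\mathcal C|$ matrix of their values and $y$ the vector of target variables. The omitted signal is $\bar c\equiv\frac1K\sum_{k\notin\mathcal C}\omega_k$.

**Assumption 1 (Many covariates).** *As $K\to\infty$, all signals are at most some $\bar\omega$, the ratio $N/K$ stays in a compact subset of $(0,\infty)$, and $\bar c$ stays bounded away from zero.*

The assumptions of the earlier theorem imply this one. The signals need not converge to a profile.

### 2.3 Decisions and the Value of a Dataset

A *decision problem* consists of a finite set $A$ of actions and a measurable payoff $U:A\times\mathbb R^K\to[0,1]$. Both may change arbitrarily with $K$. The value of the dataset in this problem is

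$$W(D)\equiv\mathbb E\Big[\max_{a\in A}\mathbb E[U(a,\beta)\mid X,y]\Big].$$

The firm may also see information that is independent of the weights and of the sample, such as the covariates of new individuals. The results are uniform over payoffs, so conditioning on that information covers this case.

## 3 Value and Learning Noise

### 3.1 Two Kinds of Readings

Write $\ell(x)\equiv x/(1+x)$. The *precision* $\tau$ is the unique positive solution of

$$\frac NK=\bar c\,\tau+\frac1K\sum_{k\in\mathcal C}\ell(\tau\omega_k).\tag{1}$$

This is the fixed point of Colla Rizzi (2026) at finite $K$, and learning noise is $N/(K\tau)\in[\bar c,1]$. Put $\ell_k\equiv\ell(\tau\omega_k)$ for $k\in\mathcal C$ and $\ell_k\equiv0$ otherwise.

Let $\xi_0,\xi_1,\dots$ be standard normal variables, independent of each other and of $\beta$. The *separate readings* are

$$\eta_k\equiv\sqrt{\ell_k}\,\beta_k+\sqrt{1-\ell_k}\,\xi_k,\qquad k\in\mathcal C.$$

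Each reveals the fraction $\ell_k$ of its weight. The *aggregate reading* is

$$\zeta\equiv\tau\sum_{k=1}^K\omega_k\,\frac{1-\ell_k}{1+\ell_k}\,(\beta_k^2-1)+\sqrt\nu\,\xi_0,\qquad \nu\equiv2N-4\sum_k\frac{\ell_k^2}{1+\ell_k}.\tag{2}$$

Since $2\ell_k^2/(1+\ell_k)\le\ell_k$, Equation (1) gives $\nu\ge2K\bar c\tau>0$. The value of the readings is

$$W^\circ(D)\equiv\mathbb E\Big[\max_{a\in A}\mathbb E[U(a,\beta)\mid\eta,\zeta]\Big].$$

### 3.2 The Equivalence

The readings have counterparts in the sample. Let

$$r\equiv(\bar cI+XX^\top)^{-1}y,\qquad m\equiv X^\top r,\qquad\hat\tau\equiv|r|^2/K.$$

Thus $m$ is the ridge estimate with penalty $\bar c$, and $\bar c\,r$ is its residual. Let $J\equiv N-\sum_k\ell_k^2$. This is $N/(1+\alpha)$, where $1+\alpha$ is the learning multiplier of Colla Rizzi (2026) at finite $K$. Define

$$\hat\eta_k\equiv\frac{m_k}{\sqrt{\ell(\hat\tau\omega_k)}},\qquad\hat\zeta\equiv J\ln\frac{\hat\tau}{\tau}+H(\hat\eta),\qquad H(\eta)\equiv\sum_{k\in\mathcal C}\frac{\ell_k^2}{1+\ell_k}(\eta_k^2-1).$$

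A *rule* is a measurable map from readings to actions.

**Theorem 1 (Equivalent readings).** *Let Assumption 1 hold, and take any sequence of decision problems with $\ln|A|=o(K)$.*

*(i) The dataset and the readings have the same value in the limit:*

$$W(D)-W^\circ(D)\to0.$$

*(ii) For every sequence of rules $a(\cdot)$,*

$$\mathbb E\,U\big(a(\hat\eta,\hat\zeta),\beta\big)-\mathbb E\,U\big(a(\eta,\zeta),\beta\big)\to0.$$

Because the sequences are arbitrary, both limits are uniform over payoffs and rules. Together they show that the firm loses nothing in the limit if it solves its problem for the readings and applies the solution to $(\hat\eta,\hat\zeta)$.

The class of decision problems is invariant under linear changes of coordinates. The theorem therefore also covers correlation among the covariates in the sample and among their weights, provided the omitted block remains independent. One standardizes the weights, rotates to make the covariates independent, and imposes Assumption 1 on the resulting signals.

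The posterior given the dataset is not close to the posterior given the readings. The proof isolates two differences between them. The first lies in the orientation of the design matrix. The second amounts to changes of order $K^{-1/2}$ in the correlations between weights and readings. In each case, an action must carry on the order of $K$ bits before the difference can affect the payoff.

## 4 The Aggregate Reading

### 4.1 Decisions That Do Not Need It

**Corollary 1 (Features).** *Under Assumption 1, let $f=f_K(\beta)$ be any functions whose squares are uniformly integrable. Then*

$$\mathbb V\big(\mathbb E[f\mid X,y]\big)-\mathbb V\big(\mathbb E[f\mid\eta,\zeta]\big)\to0.$$

**Corollary 2 (Decisions about few individuals).** *Let Assumption 1 hold and $\ln|A|=o(K)$.*

*(i) If the payoff depends on $\beta$ only through $o(K)$ linear combinations, the same for all actions, then $\zeta$ can be dropped from Theorem 1(i). The same holds for $f$ in Corollary 1.*

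*(ii) Suppose the payoff depends on the action and on the target variables of $o(K)$ new individuals, for whom the firm sees the first $S$ covariates. Up to $o(1)$, value then depends on $N$ and $P$ only through $\tau$, and it is nondecreasing in $\tau$.*

Taking $f=\beta_k$ shows that the fraction learned of weight $k$ is $\ell_k+o(1)$, uniformly in $k$. Multiplying by $\omega_k/K$ and summing gives the formulas for predictive value and validation error in Theorem 1 of Colla Rizzi (2026). Part (ii) shows that his rate of exchange between observations and post-prediction covariates does not rest on quadratic loss. It holds, for instance, when the firm selects any subset of $o(K)$ candidates under any bounded joint payoff.

### 4.2 Decisions That Need It

**Proposition 1 (Total effects).** *Under Assumption 1, let $f=(2K)^{-1/2}\sum_kf_k(\beta_k^2-1)$ with bounded coefficients $f_k$. Then*

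$$\mathbb V\big(\mathbb E[f\mid X,y]\big)=\frac1K\sum_kf_k^2\ell_k^2+\frac{\big(\frac\tau K\sum_kf_k\omega_k(1-\ell_k)^2\big)^2}{\frac JK+\frac{\tau^2}K\sum_{k\notin\mathcal C}\omega_k^2}+o(1).$$

*The separate readings alone yield the first term.*

Suppose all signals equal one, the sample contains a share $s$ of the covariates, and $N/K=n$. Let $f$ be the standardized sum of the squared weights in the sample. As $n\to0$, the first term is approximately $n^2$ and the second approximately $sn$. The aggregate reading then accounts for nearly all that the firm learns about $f$.

No other choice of precisions for the separate readings can replace $\zeta$. Problems about single weights fix every $\ell_k$ up to $o(1)$, and with them the first term.

## 5 Large Action Sets

**Proposition 2 (The threshold is sharp).** *Let Assumption 1 hold, with $1-\bar c$ bounded away from zero. For every $\epsilon>0$, there are decision problems with $|A|\le e^{\epsilon K}$ such that*

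$$\liminf_{K\to\infty}\,\big[W^\circ(D)-W(D)\big]>0.$$

In these problems the firm names a thin spherical shell and is paid if a large group of weights lies in it. After the separate readings, its errors on different weights are independent. After the dataset, any two of them have a correlation of order $K^{-1/2}$. Over a positive share of the weights, these correlations make the total squared error harder to forecast.

## 6 Conclusion

Learning noise determines the value of a dataset well beyond squared error. With $e^{o(K)}$ actions, the dataset is worth one reading of each sampled weight and one reading of the total size of the weights. Neither the extra reading nor the bound on actions can be removed. The result is asymptotic, with no rate claimed, and the proof uses Gaussian weights and covariates. I do not know whether finitely many extra readings suffice for other priors.

## Appendix: Proofs

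Throughout, $C$ denotes a constant that does not depend on $K$ or on the decision problem, and $\phi$ is the standard Gaussian density in any dimension. I use Gaussian concentration in the following form (Boucheron et al. 2013). If $F$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2L^2/2}$ for every real $\lambda$.

### A Proofs for Section 3

The first lemma follows the common-randomness argument of Hadar et al. (2019).

**Lemma 1 (Short messages).** *Let $(\beta_k,\eta_k)$ be independent standard normal pairs. Their correlations are $\rho_k\in[0,\bar\rho]$ under one law and $\rho_k'$ under another, where $\gamma\equiv\max_k|\rho_k'-\rho_k|/(1-\bar\rho)<1$. If $\Pi$ is a discrete function of $\eta$ with entropy $h$, the two laws of $(\beta,\Pi)$ are within $\gamma\sqrt{h/2}$ in total variation.*

*Proof.* Write

$$\beta_k=\sqrt{\rho_k}\,v_k+\sqrt{1-\rho_k}\,\beta_k',\qquad\eta_k=\sqrt{\rho_k}\,v_k+\sqrt{1-\rho_k}\,\eta_k',$$

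where $v$ is standard normal and independent of the standard normal pairs $(\beta_k',\eta_k')$. These pairs have correlation zero under the first law and $(\rho'_k-\rho_k)/(1-\rho_k)$ under the second.

The laws of $(v,\Pi)$ and of $(v,\beta')$ are the same in both cases. Under the first law, $\Pi$ and $\beta'$ are independent given $v$. The relative entropy of the second law of $(v,\beta',\Pi)$ with respect to the first therefore equals $I(\Pi;\beta'\mid v)$, computed under the second.

The channel $z\mapsto\gamma z+\sqrt{1-\gamma^2}\,\xi$ multiplies relative entropy with respect to the standard Gaussian by at most $\gamma^2$, by the logarithmic Sobolev inequality (Gross 1975). The channel from $\eta'$ to $\beta'$ is a garbling of this one. Applying the bound to the law of $\eta'$ given $(v,\Pi)$ gives $I(\Pi;\beta'\mid v)\le\gamma^2I(\Pi;\eta'\mid v)\le\gamma^2h$. Pinsker's inequality completes the proof. □

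**Lemma 2 (Change of measure).** *Let $Y_K\in[0,1]$, and let $(Y_K,T_K)$ converge in law to $(Y,T)$ under $\mathbb Q_K$. Suppose $T_K$ is tight under $\mathbb P_K$, and*

$$d\mathbb P_K/d\mathbb Q_K=C_K\,\big(g(T_K)+o(1)\big)$$

*uniformly for bounded $T_K$. Here the $C_K$ are constants, and $g$ is positive and continuous with $\mathbb Eg(T)<\infty$. Then $\mathbb E_{\mathbb P_K}Y_K\to\mathbb E[Yg(T)]/\mathbb Eg(T)$.*

*Proof.* Let $\vartheta$ be continuous and compactly supported, with values in $[0,1]$ and equal to one on a large ball. The ratio $\mathbb E_{\mathbb P_K}[Y_K\vartheta(T_K)]/\mathbb E_{\mathbb P_K}\vartheta(T_K)$ does not involve $C_K$, and it converges to $\mathbb E[Yg\vartheta]/\mathbb E[g\vartheta]$. It differs from $\mathbb E_{\mathbb P_K}Y_K$ by at most $1-\mathbb E_{\mathbb P_K}\vartheta(T_K)$. Let the ball grow. □

**Proof of Theorem 1.** *Notation.* Let $\sigma_k\equiv\omega_k/K$ and $\Sigma\equiv\operatorname{diag}(\sigma_k)_{k\in\mathcal C}$. Unmarked sums and products in this proof run over $\mathcal C$. Put

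$$t\equiv K\tau,\qquad\hat t\equiv|r|^2,\qquad\hat\ell_k\equiv\ell(\hat t\sigma_k),\qquad u\equiv\beta_{\mathcal C}-m.$$

The numbers $t$, $J$ and $\nu$ are of exact order $K$, and the $\ell_k$ are bounded away from one. By (1), $J=\bar ct+\sum\ell_k(1-\ell_k)$.

Write $\beta_O$ for the omitted weights, $c\equiv\sum_{k\notin\mathcal C}\sigma_k\beta_k^2$ and $\delta\equiv c-\bar c$. Then $\mathbb E\delta^2\le C/K$. Given $(\beta,X)$, the vector $y$ is $\mathcal N(X\beta_{\mathcal C},cI)$.

I drop the hats on $\hat\eta$ and $\hat\zeta$, and regard a rule as a function of $\eta$ and $w\equiv\zeta-H(\eta)$. In the sample, $w=J\ln(\hat t/t)$. Under the law $\mathbb P^\circ$ of the readings, $w=Z+\sqrt\nu\,\xi_0$, where

$$Z\equiv t\delta+\sum\frac{\ell_k}{1+\ell_k}(\beta_k^2-1)-H(\eta).$$

*Step 1: the exact law of the sample.* Let $\mathbb P_1$ be the true law of $(\beta,X,y)$. Let $\mathbb P_0$ have density proportional to $1/\det(\bar cI+XX^\top)$ with respect to $\mathbb P_1$. This factor depends on $X$ alone, so the two laws have the same prior and the same posterior.

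As a function of the standardized entries of $X$, $\ln\det(\lambda I+XX^\top)$ has gradient $2(\lambda I+XX^\top)^{-1}X\Sigma^{1/2}$. Its Frobenius norm is at most $\sqrt{N\bar\omega/(\lambda K)}$. By Gaussian concentration, $d\mathbb P_0/d\mathbb P_1$ is bounded in $L^2$.

Change variables from $y$ to $r$, with Jacobian $\det(\bar cI+XX^\top)$, and write $r$ in polar coordinates. For each direction of $r$, multiply $X$ on the left by an orthogonal matrix that takes this direction to the first axis. The rotation preserves the Gaussian density of $X$. The first row becomes $x=m/\sqrt{\hat t}$. Write the remaining $N-1$ rows as $X'=G\Sigma^{1/2}$. The joint density no longer involves the direction of $r$, which can be discarded.

Finally, substitute $\hat t=te^{w/J}$ and $x_k=\sqrt{\sigma_k(1-\hat\ell_k)}\,\eta_k$. With $T_2\equiv\hat t\delta+m^\top u$, and since $y-X\beta_{\mathcal C}=\bar cr-Xu$,

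$$|\beta_{\mathcal C}|^2+\sum\frac{x_k^2}{\sigma_k}=|u|^2+2m^\top u+|\eta|^2,\qquad|y-X\beta_{\mathcal C}|^2=\frac{(c\hat t-T_2)^2}{\hat t}+|X'u|^2.$$

Under $\mathbb P_j$, for $j=0,1$, the density of $(\beta,\eta,w,G)$ is therefore proportional to

$$\phi(\beta_O)\phi(u)\phi(\eta)\phi(G)\,q(w)\,\det(\bar cI+XX^\top)^j\,c^{-N/2}\exp\Big(\frac{\hat t\delta}2-\frac{T_2^2}{2c\hat t}-\frac{|X'u|^2}{2c}\Big),\tag{3}$$

where $q$ is the probability density

$$q(w)\propto\hat t^{N/2}e^{-\bar c\hat t/2}\prod(1+\hat t\sigma_k)^{-1/2}.$$

The function $\ln q$ is concave. Its derivative at zero vanishes by (1), its second derivative there is $-1/(2J)$, and its third derivative is $O(K^{-2})$ for $|w|\le J$. Hence

$$\ln q(w)=\ln q(0)-\frac{w^2}{4J}+o(1)\quad\text{uniformly for }w=O(\sqrt K).\tag{4}$$

By concavity, $w/\sqrt{2J}$ is asymptotically standard normal under $q$. Equation (3) also shows that, given the sample and $\beta_O$,

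$$u\sim\mathcal N(\mu_c,\Omega_c),\qquad\Omega_c\equiv(I+X^\top X/c)^{-1},\qquad\mu_c\equiv-(\delta/c)\,\Omega_cm.\tag{5}$$

*Step 2: the law of the summary $(\eta,w)$.* In Steps 2 and 3, fix $L$ and condition the prior on $|\delta|\le L/\sqrt K$. Constants may depend on $L$.

Fix $\beta_O$. Let

$$\Delta_\lambda\equiv\det(\lambda I+X'X'^\top),\qquad\kappa_\lambda\equiv\lambda+x^\top(I+X'^\top X'/\lambda)^{-1}x,$$

so that $\det(\lambda I+XX^\top)=\Delta_\lambda\kappa_\lambda$. Integrating $u$ out of (3) shows that the conditional density of $(\eta,w,G)$ is proportional to

$$\Big[\phi(\eta)\,q(w)e^{\hat t\delta/2}\,\phi(G)\Big]\cdot\Big[\Delta_{\bar c}^j\Delta_c^{-1/2}\Big]\cdot\Big[\kappa_{\bar c}^j\kappa_c^{-1/2}e^{-\hat t\delta^2/(2\kappa_c)}\Big].$$

Work under the product law defined by the first bracket. The log density of $w$ is still concave. Its slope at zero is $O(K^{-1/2})$, and its curvature is $-(1+o(1))/(2J)$ for $w=O(\sqrt K)$. So $w=O_P(\sqrt K)$ and $\hat t/t\to1$.

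The second bracket depends on $G$ alone. Its logarithm is $C$-Lipschitz by Step 1, so it is bounded in $L^2$ once normalized to have mean one.

For the third bracket, take $\lambda\in\{c,\bar c\}$. Replacing $\hat\ell_k$ by $\ell_k$ in $x$ changes $\kappa_\lambda$ by $o_P(1)$. The resulting quadratic form in $\eta$ has variance $O(1/K)$ given $G$. Its conditional mean changes by $O(1/K)$ when one row of $G$ is removed, because the inverse changes by a rank-one matrix of norm at most one. By the Efron–Stein inequality, that mean also has variance $O(1/K)$. The third bracket is thus within $o_P(1)$ of a constant bounded away from zero. It is at most $C(1+\sum\sigma_k\eta_k^2)$, which has bounded moments, so the approximation holds in $L^2$.

By the Cauchy–Schwarz inequality, dropping the third bracket changes the law by $o(1)$ in total variation, uniformly in $\beta_O$. Averaging over $\beta_O$ gives two conclusions.

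(a) The laws of $(\eta,w)$ under $\mathbb P_0$ and $\mathbb P_1$ are within $o(1)$ in total variation. Under both, $w=O_P(\sqrt K)$, and $|\eta|^2\le2K$ with probability tending to one.

(b) Suppose an event has vanishing probability when $G$ is standard Gaussian, uniformly over $w$ and over $|\eta|^2\le2K$. Then it has vanishing probability under $\mathbb P_0$ and $\mathbb P_1$.

*Step 3: the rest of the design does not affect value.* Let $F_a(\eta,w,G)$ be the posterior expected payoff of action $a$. Fix $(\eta,w)$ with $|\eta|^2\le2K$. This fixes $m$, and $|m|\le|\eta|$. Restrict $G$ to the convex set $\|G\|\le2(\sqrt N+\sqrt K)$, whose Gaussian probability tends to one.

By (3), the derivative of $F_a$ in a direction $\dot G$ of unit Frobenius norm is minus the posterior covariance of $U(a,\beta)$ and $u^\top Bu/c$. Here $B$ is the symmetric part of $X'^\top\dot G\Sigma^{1/2}$, so $\|B\|_F\le C/\sqrt K$.

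In (5), $\Omega_c\preceq I$ and $|\mu_c|\le C$. Given $\beta_O$, the variance of $u^\top Bu/c$ is therefore at most $C/K$, and its mean is

$$\operatorname{tr}\big[B(cI+X^\top X)^{-1}\big]+\mu_c^\top B\mu_c/c.$$

This mean is within $C\|B\|_F(\sqrt K|\delta|+1)\le C/\sqrt K$ of its value at $c=\bar c$. The posterior variance of $u^\top Bu/c$ is thus at most $C/K$. Hence $F_a$ is $C/\sqrt K$-Lipschitz in $G$ on the convex set, whatever the payoff.

Extend each $F_a$ from that set to a $[0,1]$-valued function with the same Lipschitz constant. The Gaussian probability that some extension deviates from its mean by more than $\epsilon$ is at most $2|A|e^{-K\epsilon^2/C}$, which tends to zero. These means are uniformly within $o(1)$ of $\bar F_a(\eta,w)\equiv\int F_a\,\phi(G)\,dG$. By (b),

$$\mathbb E_{\mathbb P_j}\max_a|F_a-\bar F_a|\to0,\qquad j=0,1.$$

It follows that the rule maximizing $\bar F_a$ is optimal up to $o(1)$. By (a), every rule $a(\eta,w)$ also earns the same under $\mathbb P_0$ and $\mathbb P_1$, up to $o(1)$.

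Conditioning the prior changed every expected payoff by $O(L^{-2})$, with a constant free of $L$. Letting $L\to\infty$ gives, for the original prior,

$$W(D)=\sup_{a(\cdot)}\mathbb E_{\mathbb P_1}Y+o(1),\qquad\mathbb E_{\mathbb P_1}Y=\mathbb E_{\mathbb P_0}Y+o(1),\tag{6}$$

where $Y\equiv U(a(\eta,w),\beta)$ and the second statement is uniform over rules.

*Step 4: the joint law of the weights and the summary.* Define two reference laws for $(\beta,\eta,w)$. Under both, $w$ has density $q$. Given $w$, the vector $\beta_O$ and the pairs $(\beta_k,\eta_k)$ are independent, with standard normal marginals. The pairs are jointly normal, with correlation $\sqrt{\hat\ell_k}$ under $\mathbb Q$ and $\sqrt{\ell_k}$ under $\mathbb Q^\circ$. As before, $m_k=\sqrt{\hat\ell_k}\,\eta_k$. Under $\mathbb Q$, therefore, $u\sim\mathcal N(0,(I+\hat t\Sigma)^{-1})$ given $(\eta,w)$.

Let $\mathcal E\equiv c+u^\top\Sigma u$ and $T_1\equiv\hat t\mathcal E-N$. Integrating $G$ out of (3) with $j=0$ produces the factor $(c/\mathcal E)^{(N-1)/2}$. Dividing by the density of $\mathbb Q$ gives the exact formula

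$$\frac{d\mathbb P_0}{d\mathbb Q}\propto q(w)\,\sqrt{\mathcal E/c}\;(\hat t\mathcal E)^{-N/2}\exp\Big(\frac{\hat t\mathcal E}2-\frac{T_2^2}{2c\hat t}\Big).$$

By (4) and a Taylor expansion,

$$\ln\frac{d\mathbb P_0}{d\mathbb Q}=\text{constant}-\frac{w^2}{4J}+\frac{T_1^2}{4N}-\frac{T_2^2}{2\bar ct}+o(1),\tag{7}$$

uniformly when $(w,T_1,T_2,t\delta)/\sqrt K$ is bounded.

This vector is tight under $\mathbb P_0$. By Step 1, it is enough to check tightness under $\mathbb P_1$. It holds for $\delta$, and for $w$ by (a). Since $|m|=O_P(\sqrt K)$, Equation (5) gives

$$T_2=O_P(\sqrt K),\qquad\mathcal E=\bar c+\operatorname{tr}\Sigma\Omega_{\bar c}+O_P(K^{-1/2}).$$

Let $R\equiv(\bar cI+XX^\top)^{-1}$ in the original coordinates. Given $(X,\beta_O)$, $r\sim\mathcal N(0,R+\delta R^2)$, so

$$\hat t=\operatorname{tr}R+O_P(\sqrt K).\tag{8}$$

By the Schur complement formula, $1/R_{ii}=\bar c+x_i^\top\Omega^{(i)}x_i$, where $x_i$ is row $i$ of $X$ and $\Omega^{(i)}$ is $\Omega_{\bar c}$ computed without that row. The quadratic form has conditional variance $O(1/K)$ and conditional mean within $O(1/K)$ of $\operatorname{tr}\Sigma\Omega_{\bar c}$. Summing over $i$,

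$$\operatorname{tr}R=\frac N{\bar c+\operatorname{tr}\Sigma\Omega_{\bar c}}+O_P(\sqrt K).$$

The last three displays give $T_1=O_P(\sqrt K)$.

*Step 5: the payoff is independent of the correlation scores.* Under $\mathbb Q$, write $u_k=\sqrt{1-\hat\ell_k}\,\varepsilon_k$, where $\varepsilon$ is standard normal and independent of $(\eta,w,\beta_O)$. Then

$$T_1=\hat t\delta+\sum\hat\ell_k(\varepsilon_k^2-1)+\Big[\bar c\hat t+\sum\hat\ell_k-N\Big],\qquad T_2=\hat t\delta+\sum\sqrt{\hat\ell_k(1-\hat\ell_k)}\,\eta_k\varepsilon_k.$$

The bracket equals $w+O_P(1)$, by (1) and the formula for $J$. Condition on a value $w=O(\sqrt K)$, and let

$$e_k\equiv\beta_k^2-1-\hat\ell_k(\eta_k^2-1)=2\sqrt{\hat\ell_k(1-\hat\ell_k)}\,\eta_k\varepsilon_k+(1-\hat\ell_k)(\varepsilon_k^2-1).$$

Its variance is $2(1-\hat\ell_k^2)$. In each of the two sums that involve $\varepsilon$, the $k$th term has covariance $2\hat\ell_k(1-\hat\ell_k)$ with $e_k$. Both sums therefore have the same linear projection on the $e_k$, namely $\sum\hat\ell_ke_k/(1+\hat\ell_k)$. Let $\chi_1$ and $\chi_2$ be the residuals from this projection. Since $\hat\ell_k-\ell_k=O(K^{-1/2})$,

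$$T_1=Z+w+\chi_1+O_P(1),\qquad T_2=Z+\chi_2+O_P(1).\tag{9}$$

The covariance matrix of $\chi=(\chi_1,\chi_2)$ is $\Gamma+o(K)$, where

$$\Gamma\equiv\begin{pmatrix}2\sum\ell_k^2-b&-b\\-b&\sum\ell_k(1-\ell_k)-b\end{pmatrix},\qquad b\equiv2\sum\ell_k^2\,\frac{1-\ell_k}{1+\ell_k}=2J-\nu.$$

The centered quadratic forms in $(\beta_k,\eta_k)$ span three dimensions, so those orthogonal to both $\beta_k^2-1$ and $\eta_k^2-1$ form a line. The $k$th terms of $\chi_1$ and $\chi_2$ lie on this line. So does the score $\psi_k$ for the correlation $\rho$ of the pair, because the marginals do not depend on $\rho$. The score has variance $(1+\rho^2)/(1-\rho^2)^2\ge1$. For each fixed $\theta\in\mathbb R^2$, therefore,

$$\theta^\top\chi/\sqrt K=\sum d_k\psi_k\quad\text{with}\quad\max_k|d_k|=O(K^{-1/2}).$$

Let $\Lambda_\theta$ be the likelihood ratio of the correlations $\sqrt{\hat\ell_k}+d_k$ against $\sqrt{\hat\ell_k}$. These are bounded away from $\pm1$. Expanding the bivariate normal log density to second order in each $d_k$ gives

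$$\ln\Lambda_\theta=\frac{\theta^\top\chi}{\sqrt K}-\frac{\theta^\top\Gamma\theta}{2K}+o_P(1).$$

Moreover, $\mathbb E\Lambda_\theta^2=\prod(1+O(d_k^2))\le C$.

Apply Lemma 1, at the given $w$, to the message $\Pi=(a(\eta,w),\lfloor H(\eta)\rfloor)$. Its second component is an integer with variance $O(K)$, so its entropy is at most $\ln|A|+O(\ln K)=o(K)$. The laws of $(\beta,\Pi)$ under the correlations $\sqrt{\hat\ell_k}+d_k$ and $\sqrt{\ell_k}$ are thus within $o(1)$ in total variation. The pair $(\beta,\Pi)$ determines $Y$, and it determines $Z$ to within one. Hence

$$\mathbb E_{\mathbb Q}\Big[h\Big(Y,\frac w{\sqrt K},\frac Z{\sqrt K}\Big)\Lambda_\theta\Big]=\mathbb E_{\mathbb Q^\circ}\,h\Big(Y,\frac w{\sqrt K},\frac Z{\sqrt K}\Big)+o(1)\tag{10}$$

for every compactly supported Lipschitz function $h$.

Every subsequence has a further one along which $(N,J,\bar ct,b,\nu,\Gamma)/K$ converges and $\big(Y,(w,Z,\chi,t\delta)/\sqrt K\big)$ converges in law under $\mathbb Q$. Use the same letters for the limits. Equation (10) with $\theta=0$ shows that $(Y,w,Z)$ has the same limit under $\mathbb Q^\circ$. For general $\theta$, uniform integrability gives

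$$\mathbb E\big[h(Y,w,Z)\,e^{\theta^\top\chi}\big]=e^{\theta^\top\Gamma\theta/2}\,\mathbb Eh(Y,w,Z).$$

By the uniqueness of Laplace transforms, in the limit $\chi$ is $\mathcal N(0,\Gamma)$ and independent of $(Y,w,Z)$.

*Step 6: integrating out the scores leaves the aggregate reading.* By (7) and (9), the limiting density for $\mathbb P_0$ is proportional to

$$g=\exp\Big(-\frac{w^2}{4J}-\frac12(z+\chi)^\top M^{-1}(z+\chi)\Big),\qquad z\equiv\begin{pmatrix}Z+w\\Z\end{pmatrix},\quad M\equiv\begin{pmatrix}-2N&0\\0&\bar ct\end{pmatrix}.$$

The Gaussian integral over $\chi$ converges because $\Gamma_{11}\le2(N-J)<2N$. Up to a constant factor, it replaces the quadratic form by $z^\top(M+\Gamma)^{-1}z$. Now

$$M+\Gamma=\begin{pmatrix}-2J-b&-b\\-b&J-b\end{pmatrix},\qquad\det(M+\Gamma)=-J\nu,$$

so

$$z^\top(M+\Gamma)^{-1}z=\frac{J(Z+w)^2-2JZ^2-bw^2}{-J\nu}=\frac{(w-Z)^2}\nu-\frac{w^2}J.$$

By the independence proved in Step 5, $\mathbb E[g\mid Y,w,Z]$ is proportional to

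$$g^\circ\equiv\exp\Big(\frac{w^2}{4J}-\frac{(w-Z)^2}{2\nu}\Big).$$

This has finite mean, since in the limit $w\sim\mathcal N(0,2J)$ independently of $Z$. Lemma 2 gives $\mathbb E_{\mathbb P_0}Y\to\mathbb E[Yg^\circ]/\mathbb Eg^\circ$.

For the readings, $d\mathbb P^\circ/d\mathbb Q^\circ$ is proportional to $e^{-(w-Z)^2/(2\nu)}/q(w)$. By (4), its limiting form is also $g^\circ$, and $(w,Z)/\sqrt K$ is tight under $\mathbb P^\circ$. Lemma 2 gives the same limit for $\mathbb E_{\mathbb P^\circ}Y$.

The subsequence was arbitrary, so $\mathbb E_{\mathbb P_0}Y-\mathbb E_{\mathbb P^\circ}Y\to0$ for every sequence of rules. With (6), this proves (ii). Taking suprema over rules proves (i). □

### B Proofs for Section 4

**Proof of Corollary 1.** Conditional expectation is a contraction in $L^2$. By uniform integrability, clipping $f$ to $[-L,L]$ changes both variances by an amount that vanishes as $L\to\infty$, uniformly in $K$. For the clipped function, let the actions form a grid of mesh $1/L$ in $[-L,L]$, with payoff $1-(a-f)^2/(4L^2)$. Under either source of information, the least expected squared error on the grid is within $L^{-2}$ of the expected posterior variance. Apply Theorem 1 and let $L\to\infty$. □

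**Proof of Corollary 2.** (i) Under $\mathbb P^\circ$, write $\beta_k=\mathbb E[\beta_k\mid\eta]+\sqrt{1-\ell_k}\,\varepsilon_k$ for all $k$, with $\varepsilon$ standard normal and independent of $\eta$. Given $\eta$, the payoff depends on $\varepsilon$ only through its projection on a fixed subspace of dimension $d=o(K)$.

Replace that projection by an independent copy, and let $\beta'$ and $Z'$ be the resulting values of $\beta$ and $Z$. Then $Z'-Z=(\beta'-\beta)^\top B(\beta'+\beta)$ for a bounded diagonal matrix $B$. This is a centered Gaussian quadratic form of bounded norm and rank at most $2d$, so its variance is $O(d)$.

Since $\nu$ is of order $K$, replacing $w$ by $w'=Z'+\sqrt\nu\,\xi_0$ changes the law of $(\beta,\eta,w)$ by $O(\sqrt{d/K})$ in total variation. Given $\eta$, the variable $w'$ is independent of the payoffs, so it has no value. The statement for $f$ follows as in Corollary 1.

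(ii) Condition on the observed covariates of the $d=o(K)$ new individuals. Given $\beta$, the unobserved parts of their target variables are independent centered normals with variance $\sum_{k>S}\sigma_k\beta_k^2$. This variance is within $O_P(K^{-1/2})$ of its mean, which is at least $\bar c$. Replacing it by its mean changes their law by $O_P(\sqrt{d/K})$ in total variation.

The expected payoff then depends on $d$ linear combinations of the first $S$ weights. By (i), only $\eta_1,\dots,\eta_S$ matter. Their joint law with the weights depends on $N$ and $P$ only through $\tau$, and lowering $\tau$ garbles them. □

**Proof of Proposition 1.** By Corollary 1, it suffices to work under $\mathbb P^\circ$. There $\mathbb E[f\mid\eta]=(2K)^{-1/2}\sum_{k\in\mathcal C}f_k\ell_k(\eta_k^2-1)$, whose variance is the first term.

Let $f'\equiv f-\mathbb E[f\mid\eta]$. Given $\eta$, the pair $(f',Z/\sqrt K)$ is a sum of independent centered terms that satisfy Lyapunov's condition in probability. By the law of large numbers, its conditional covariance matrix is within $o_P(1)$ of the unconditional one. Direct calculation gives

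$$\operatorname{Cov}(f',w)=\frac{2\tau}{\sqrt{2K}}\sum_kf_k\omega_k(1-\ell_k)^2,\qquad\mathbb V(w)=2J+2\tau^2\sum_{k\notin\mathcal C}\omega_k^2,$$

where the second formula uses $b+\nu=2J$. In the Gaussian limit, $w$ explains the variance $\operatorname{Cov}(f',w)^2/\mathbb V(w)$, which is the second term.

To justify passing to that limit, take a subsequence along which the covariances converge. Let $p$ be the density of $\sqrt{\nu/K}\,\xi_0$. With expectations conditional on $\eta$, the variance that $w$ explains is

$$\int\frac{\big(\mathbb E[f'p(v-Z/\sqrt K)]\big)^2}{\mathbb E\,p(v-Z/\sqrt K)}\,dv.$$

The integrand converges pointwise. It is dominated by $\mathbb E[f'^2p(v-Z/\sqrt K)]$, which converges pointwise and in integral, so the integral converges. The bounded fourth moment of $f'$ permits averaging over $\eta$. □

### C Proof for Section 5

**Proof of Proposition 2.** Because signals are bounded and $1-\bar c$ is bounded away from zero, at least $K/C$ covariates in $\mathcal C$ have signal at least $1/C$. For small $\gamma>0$, choose a set $\mathcal I$ of $d=\lfloor\gamma K\rfloor$ of them. The constants $C$ below do not depend on $\gamma$.

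*The problem.* Take a net of mesh $\gamma\sqrt d$ in the ball of radius $2\sqrt d$ in $\mathbb R^{\mathcal I}$, with at most $(5/\gamma)^d$ points. An action is a point $a$ of the net and an integer $a_0\in[0,2d]$. It pays one if

$$\big|\,|\beta_{\mathcal I}-a|^2-a_0\big|\le\sqrt d,$$

and zero otherwise. For small $\gamma$ and large $K$, there are at most $e^{\epsilon K}$ actions.

Suppose $\beta_{\mathcal I}\sim\mathcal N(\mu,V)$ with $I/C\preceq V\preceq I$. The $p$th cumulant of $|\beta_{\mathcal I}-a|^2$ is

$$2^{p-1}(p-1)!\,\big[\operatorname{tr}V^p+p\,(\mu-a)^\top V^{p-1}(\mu-a)\big].$$

For each $p\ge3$, this is at most a constant times the variance, which is at least $d/C$. The variable is therefore asymptotically normal, uniformly in $a$, $\mu$ and $V$. If its variance is $vd$, the probability of payment is at most $\pi(v)+o(1)$, where $\pi(v)\equiv\Pr(|\xi_0|\le v^{-1/2})$. Equality holds up to $o(1)$ when $a_0$ is the integer nearest its mean. Put

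$$v_0\equiv\frac2d\sum_{k\in\mathcal I}(1-\ell_k)^2\in[1/C,2].$$

*The readings.* Given $\eta$ alone, $V=\operatorname{diag}(1-\ell_k)$, and $\mu$ lies in the ball with probability tending to one. Choosing the nearest point of the net gives

$$W^\circ(D)\ge\pi(v_0+4\gamma^2)-o(1).$$

*The dataset.* Reveal $\beta_O$ to the firm as well, which can only raise value. By (5), $V$ is then the $\mathcal I$ block of $\Omega_c$. Writing $X_{\mathcal I}$ for the columns in $\mathcal I$ and $X_{-\mathcal I}$ for the others,

$$V^{-1}=I+X_{\mathcal I}^\top R_{\mathcal I}X_{\mathcal I},\qquad R_{\mathcal I}\equiv(cI+X_{-\mathcal I}X_{-\mathcal I}^\top)^{-1}.$$

With probability tending to one, the eigenvalues of $V$ and $R_{\mathcal I}$ lie in $[1/C,C]$.

Given such an $R_{\mathcal I}$, the off-diagonal entry $(k,l)$ of $V^{-1}$ has second moment $\sigma_k\sigma_l\operatorname{tr}R_{\mathcal I}^2\ge1/(CK)$ and fourth moment $O(K^{-2})$. Entries with disjoint indices are independent. The sum of the squared off-diagonal entries thus has mean at least $\gamma d/C$ and variance $O(K)$. Since

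$$\|V^{-1}-(\operatorname{diag}V)^{-1}\|_F\le C\,\|V-\operatorname{diag}V\|_F,$$

it follows that $\sum_{k\ne l}V_{kl}^2\ge\gamma d/C$ with probability tending to one.

For the diagonal, the same block formula gives $1/V_{kk}=1+X_k^\top R_{\{k\}}X_k$. The quadratic form has conditional variance $O_P(1/K)$ and conditional mean $\sigma_k\operatorname{tr}R_{\{k\}}$. Removing one column changes the trace by at most $1/c$, and $c-\bar c=O_P(K^{-1/2})$. By (8) and $w=O_P(\sqrt K)$, the conditional mean is therefore $\tau\omega_k+o_P(1)$, uniformly in $k$. Hence $\frac2d\sum_{k\in\mathcal I}V_{kk}^2=v_0+o_P(1)$.

For every action, the variance of $|\beta_{\mathcal I}-a|^2$ is at least $2\operatorname{tr}V^2\ge d\,(v_0+\gamma/C-o_P(1))$. So

$$W(D)\le\pi(v_0+\gamma/C)+o(1).$$

Choose $\gamma$ small enough that $4\gamma^2<\gamma/C$. Since $\pi$ is continuous and strictly decreasing, and $v_0$ stays in a compact subset of $(0,\infty)$, the gap between the two values is bounded away from zero. □
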